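# Testing learnable and predictive theories when the expert has a head start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learnable and predictive theories can be tested in finite time by a test that an uninformed expert cannot manipulate. We ask whether this survives when the expert has watched the data before the test begins, while the test sees only later outcomes and does not know how long he has watched. With finitely many outcomes it does not. For every test that accepts in finite time and passes these theories with probability $1-\epsilon$, an uninformed expert has a strategy that, on every path, passes with probability above $1-\epsilon$ at a set of entry dates of density one. If entry is confined to a known set of dates, these theories are testable if and only if that set has upper Banach density zero. We also show that a prescribed rate of predictiveness restores testability, and that for integer outcomes the impossibility holds under a logarithmic moment condition whose order is sharp.

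## 1. Introduction

An expert who asks to be tested has usually been around for a while. A fund manager has watched prices before he approaches an investor, and a consultant has followed an industry before he is hired. The client can check the expert's claims against what happens next. She seldom knows how long he has been watching. If he passes her test, should she conclude that he understands the process, or only that he has seen a lot of it?

Al-Najjar, Sandroni, Smorodinsky and Weinstein [1] study the case where tester and expert start together. They consider the class $\mathcal P^\star$ of theories that are priors over parameters with two properties. The parameters are *learnable*: forecasts under the prior approach those under the true parameter. They are also *predictive*: given the parameter, early outcomes say almost nothing about remote ones. The main result of [1] is a finite-time test that passes every theory in $\mathcal P^\star$ with high probability and cannot be manipulated. The expert may learn from the data, but he does so on the tester's clock.

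We let him learn off the clock. The expert observes $s$ outcomes and then *enters* the test, which is applied to the outcomes from date $s+1$ on. The test is the same whatever the value of $s$. Apart from this we require only that acceptance, when it occurs, is settled in finite time. For a finite set of outcomes we obtain two main results.

1. *Experience can replace knowledge.* If the test passes every theory in $\mathcal P^\star$ with probability $1-\epsilon$, an uninformed expert can secure the same guarantee, on every path, at all entry dates outside a set of density zero (Theorem 1).
2. *Sparse entry is exactly what is needed.* If the tester knows that $s$ lies in a set $S$, then $\mathcal P^\star$ is testable if and only if $S$ has upper Banach density zero (Theorem 2).

The theorem of [1] is the case $S=\{0\}$. Testing remains possible when $S$ is finite, or is the set of squares or of primes. It is impossible when the test is offered at regular intervals, however long.

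Theorem 1 rests on a fact from ergodic theory. Seen from a random entry date, any path looks like a stationary process. Conditional on its remote future, that process is a theory the test must pass. For a stationary process with finite entropy, the past already determines every event in the remote future. The experienced expert can therefore work out which theory to report. This argument is not constructive, but against the particular test of [1] we give an explicit, deterministic and linear forecasting rule.

Theorem 3 identifies two limits of the impossibility. It disappears if the tester prescribes any rate at which the influence of early outcomes must fade. For integer outcomes, it holds on paths where $\log(1+a_t)$ has bounded averages, and it fails if the logarithm is replaced by any function of smaller order.

### 1.1. Literature

Foster and Vohra [7] showed that calibration can be achieved without knowledge. Sandroni [18] introduced the minimax argument for general finite-horizon tests that we adapt. Olszewski and Sandroni [11] proved that an acceptance test is manipulable if it passes *all* theories, and Sandroni and Shmaya [19] treat finite-horizon tests for convex and compact classes. These results do not apply to $\mathcal P^\star$.

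The closest positive results are those of [1] and of Pomatto [15], who characterizes the testable classes and shows that it suffices to compare the expert with a Bayesian benchmark. In both papers the expert has seen no data when the test begins. Our tests also use a benchmark, but it must work from all possible entry dates at once. The class $\mathcal P^\star$ and its connection with the tail $\sigma$-algebra are due to Jackson, Kalai and Smorodinsky [9].

Drucker [5] and Qiao and Valiant [16] show that a forecaster can predict a future frequency in an arbitrary sequence if he chooses when to predict and over how long a window. They study particular prediction tasks, whereas Theorem 1 covers every acceptance test that passes $\mathcal P^\star$. Al-Najjar and Shmaya [2] show that a Bayesian observer of a stationary process forecasts the near future, at most dates, as if he knew its ergodic component. This does not suffice here, since an ergodic process need not lie in $\mathcal P^\star$ and a test may look arbitrarily far ahead. In Whitmeyer and Zhang [20], learning by the informed expert helps a contract to screen him. Here learning helps his imitator.

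The fact about remote futures goes back to Pinsker [14] and Rokhlin and Sinai [17]. Our linear rule is a dual form of Paley's inequality [12], and recursions of the kind we use appear in Fournier [8] and Pigno and Smith [13]. We claim no novelty for these tools.

## 2. Tests and their properties

### 2.1. Model and notation

- The set of outcomes $A$ satisfies $\{0,1\}\subseteq A\subseteq\mathbb N_0=\{0,1,2,\dots\}$. We say so when it must be finite.
- A path is $h=(a_1,a_2,\dots)\in H^\infty=A^{\mathbb N}$. We write $h^t=(a_1,\dots,a_t)$ and $\sigma^sh=(a_{s+1},a_{s+2},\dots)$. Products carry the product of the discrete topologies.
- $\mathcal F_n^t$ is the $\sigma$-algebra generated by the outcomes at dates $n$ through $t\le\infty$. The *tail* is $\mathcal T=\bigcap_n\mathcal F_n^\infty$.
- A *cylinder* is the set of paths that extend a given finite history. A *simple event* is a finite union of cylinders. There are countably many simple events, and every open set is an increasing union of them.
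- A *theory* is a Borel probability measure on $H^\infty$.
- A path is *moderate* if $\sup_n\frac1n\sum_{t\le n}\log(1+a_t)<\infty$. When $A$ is finite, every path is moderate.
- The *density* of $S\subseteq\mathbb N_0$ is $\lim_n|S\cap[1,n]|/n$, when this exists. Its *upper Banach density* is $d^*(S)=\lim_n\max_I|S\cap I|/n$, where $I$ ranges over intervals of $n$ consecutive dates.

### 2.2. Tests

A test consists of a set $\mathcal M$ of messages and, for each $\mathbf m\in\mathcal M$, a Borel set $U_{\mathbf m}$ of paths on which that message passes. A message may be an entire theory, or a list of later announcements contingent on the data. The test is an *acceptance test* if every $U_{\mathbf m}$ is open. It is *finite* if every $U_{\mathbf m}$ is simple. Finite tests, such as that of [1], are acceptance tests.

An expert who enters at date $s\ge0$ observes $h^s$, sends a message $\mathbf m$, and passes if $\sigma^sh\in U_{\mathbf m}$. As in [1], the path does not react to what he does.

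A *reporting strategy* $\varphi$ assigns to each finite history a countably supported lottery over messages. Its probability of passing from entry date $s$ is
$$V_s(\varphi,h)=\varphi(h^s)\{\mathbf m:\sigma^sh\in U_{\mathbf m}\}.$$
All tests constructed below have countably many messages, so the restriction on supports costs the expert nothing.

The expert may also choose when to enter. An *$S$-plan* decides at each $s\in S$, using $h^s$ and private randomization, whether to enter and with which message. He enters at most once, and fails if he never enters.

### 2.3. Properties of tests

**Definition 1.** A test *passes a class $\mathcal P'$ with probability $1-\epsilon$* if each $\mu\in\mathcal P'$ has a message $\mathbf m$ with $\mu(U_{\mathbf m})>1-\epsilon$.

Here $\mu$ is the informed expert's theory of the outcomes that follow his entry.

**Definition 2.** A class $\mathcal P'$ is *$S$-testable* if for every $\epsilon>0$ there is an acceptance test such that

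1. the test passes $\mathcal P'$ with probability $1-\epsilon$; and
2. every $S$-plan passes with probability less than $\epsilon$ on some path.

All our classes contain the Dirac measures. Hence $\{0\}$-testability is testability in the sense of [1] by means of acceptance tests.

## 3. Learnable and predictive theories

### 3.1. Representations

We recall the definitions of [1,9]. A *representation* of $\mu$ consists of a probability space $(\Theta,\mathcal B,\lambda)$ and a measurable family of theories $(\mu_\theta)$ with $\mu=\int\mu_\theta\,d\lambda$.

**Definition 3.** A representation is *learnable* if, for $\lambda$-a.e. $\theta$ and every $l\ge0$,
$$\sup_{n\ge t,\ E\in\mathcal F_n^{n+l}}\big|\mu(E\mid h^t)-\mu_\theta(E\mid h^t)\big|\longrightarrow0\qquad\mu_\theta\text{-a.s. as }t\to\infty.$$

We use this only for events concerning $a_{t+1}$. Our results therefore also hold if learnability is required only of next-period forecasts (cf. Kalai and Lehrer [10]).

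For a theory $p$, put
$$\beta_p(t,n)=\int\sup_{E\in\mathcal F_n^\infty}\big|p(E\mid h^t)-p(E)\big|\,dp(h).$$

**Definition 4.** A theory $p$ is *sufficient for predictions* if $\lim_n\beta_p(t,n)=0$ for every $t$. The class of such theories is $\mathcal P_{SP}$. A representation is *predictive* if $\mu_\theta\in\mathcal P_{SP}$ for $\lambda$-a.e. $\theta$. The class of theories with a learnable and predictive representation is $\mathcal P^\star$.

Representations with a single parameter show that $\mathcal P_{SP}\subseteq\mathcal P^\star$. Both properties of a representation survive conditioning on a history $h^s$ of positive probability and deleting the first $s$ dates. Thus an informed expert with a theory in $\mathcal P^\star$ still has one when he enters late.

### 3.2. Rates

Definition 4 does not say how soon early outcomes lose their influence. Call any $g:\mathbb N\to\mathbb N$ with $g(t)>t$ a *rate*.

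**Definition 5.** $\mathcal P^\star_g$ is the class of theories with a learnable and predictive representation satisfying $\int\beta_{\mu_\theta}(t,g(t))\,d\lambda\to0$ as $t\to\infty$.

By dominated convergence, $\mathcal P^\star=\bigcup_g\mathcal P^\star_g$. For finite $A$ and $g(t)=2t$, the class $\mathcal P_g^\star$ already contains the deterministic theories, the exchangeable theories and the irreducible aperiodic Markov chains. Each $\mathcal P_g^\star$ is convex, because a mixture of two theories merges with each of them (Blackwell and Dubins [4]).

## 4. Main results

### 4.1. The frequency test

We start with the test $\tau(\delta,L)$ of [1], for $A=\{0,1\}$. It fixes disjoint infinite sets $\mathcal N_T\subseteq\{T+1,T+2,\dots\}$. The expert names $T$. After $T$ periods he names $L$ dates in $\mathcal N_T$ and a number $\alpha\in[0,1]$. He passes if the average outcome on these dates differs from $\alpha$ by less than $\delta$. For small $\delta$ and large $L$, an uninformed expert who enters at date $0$ is almost certain to fail on some path.

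**Proposition 4.1.** *For all $\delta$ and $L$ there are a deterministic reporting strategy for $\tau(\delta,L)$ and an integer $d$ such that, for every path and every $n$, the expert fails at no more than $(n+d)/(L\delta^2)$ of the entry dates $1,\dots,n$.*

**Proof.** The expert always names $T=1$ and fixed dates $d_1,\dots,d_L\in\mathcal N_1$ with $d_{j+1}\ge2d_j$. Put $d=d_L$. Define real Laurent polynomials by
$$F_1(z)=z^{d_1},\qquad F_{j+1}(z)=F_j(z)+z^{d_{j+1}}-\frac{z^{-d_{j+1}}F_j(z)^2}{4j}.$$
By induction, the largest exponent in $F_j$ is $d_j$ and the last term has no positive exponents. Hence
$$F_L(z)=\sum_{j=1}^Lz^{d_j}-\sum_{i\ge0}\gamma_iz^{-i},$$
with finitely many nonzero $\gamma_i$.

We claim that $|F_j|^2\le4j$ on the unit circle. Let $|w|=1$ and $M=2\sqrt j$. At $u=M\zeta$ with $|\zeta|=1$, the polynomial $u+w-\bar wu^2/M^2$ equals $\zeta(M+w\bar\zeta-\bar w\zeta)$. Its squared modulus is at most $M^2+4=4(j+1)$. By the maximum principle this bound holds for all $|u|\le M$, and the claim follows by induction.

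Let $y_t=a_t-\frac12$ for $t\ge1$ and $y_t=0$ otherwise. An expert entering at $s$ reports the point of $[0,1]$ nearest to
$$\frac12+\frac1L\sum_{i\ge0}\gamma_iy_{s-i}.$$
His error is at most $|e_s|$, where $e_s=\frac1L\big(\sum_jy_{s+d_j}-\sum_i\gamma_iy_{s-i}\big)$. Replacing $y_t$ by $0$ for $t>n+d$ does not change $e_1,\dots,e_n$. Parseval's identity then gives
$$\sum_{s=1}^ne_s^2\le\frac{4L}{L^2}\cdot\frac{n+d}4=\frac{n+d}L.$$
Failure at $s$ requires $|e_s|\ge\delta$. $\square$

On every path, this rule has long-run mean squared error at most $1/L$. An expert who knows that he faces a fair coin cannot do better than $1/(4L)$.

### 4.2. Main theorems

No other acceptance test avoids the problem.

**Theorem 1.** *Suppose an acceptance test passes $\mathcal P_{SP}$ with probability $1-\epsilon$. Then there is a reporting strategy $\varphi$ such that, for every moderate path $h$, the set*
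$$\{s:V_s(\varphi,h)>1-\epsilon\}$$
*has density one. When $A$ is finite, this holds for every path.*

The exceptional dates depend on the path. The next result determines on which sets of dates the tester can force exceptions.

**Theorem 2.** *Let $A$ be finite and $S\subseteq\mathbb N_0$. Then $\mathcal P^\star$ is $S$-testable if and only if $d^*(S)=0$. More precisely:*

*(a) If $d^*(S)>0$ and an acceptance test passes $\mathcal P_{SP}$ with probability $1-\epsilon$, then some $S$-plan passes with probability greater than $1-\epsilon$ on every path. Its entry date is drawn uniformly from a finite subset of $S$, independently of the data.*

*(b) If $d^*(S)=0$, then $\mathcal P^\star$ is $S$-testable by finite tests.*

The third result allows entry at any date.

**Theorem 3.** *(a) Let $A$ be finite. For every rate $g$, the class $\mathcal P_g^\star$ is $\mathbb N_0$-testable by finite tests.*

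*(b) Let $A=\mathbb N_0$, and let $\psi\ge0$ satisfy $\psi(a)/\log a\to0$. For every $\epsilon>0$ there is a finite test that passes $\mathcal P^\star$ with probability $1-\epsilon$ and has the following property. For each reporting strategy $\varphi$, some path $h$ satisfies*
$$\sup_n\frac1n\sum_{t\le n}\psi(a_t)<\infty\qquad\text{and}\qquad\liminf_n\frac1n\sum_{s=1}^nV_s(\varphi,h)<\epsilon.$$

Taking $\epsilon<1/2$ in (b) shows that the logarithm in Theorem 1 cannot be replaced by $\psi$.

The theorems follow from two propositions. The first, proved in Appendix A, supplies the manipulating strategies.

**Proposition 4.2.** *Suppose an acceptance test passes $\mathcal P_{SP}$ with probability $1-\epsilon$. For every integer $k\ge1$ there are a reporting strategy $\varphi_k$ and an integer $N_k\ge1$ such that*
$$\frac1{|B|}\sum_{s\in B}V_s(\varphi_k,h)>1-\epsilon$$
*whenever the path $h$, the finite interval $I\subseteq\mathbb N$ and the set $B\subseteq I$ satisfy*
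$$|I|\ge N_k,\qquad|B|\ge|I|/k,\qquad\sum_{t\in I}\log(1+a_t)\le k|I|.\tag{1}$$

**Proof of Theorem 1.** Choose $k(i)\to\infty$ so slowly that $N_{k(i)}/i\to0$. Cut $\mathbb N$ into consecutive intervals $I_i$ of lengths $N_{k(i)}$, and use $\varphi_{k(i)}$ at entry dates in $I_i$. Fix a moderate path, and call $s$ bad if $V_s\le1-\epsilon$.

If $I_i$ satisfies the last inequality in (1) with $k=k(i)$, it has fewer than $|I_i|/k(i)$ bad dates, since otherwise we could take $B$ to be the set of them. If it violates that inequality, then $|I_i|<\sum_{t\in I_i}\log(1+a_t)/k(i)$. In both cases the number of bad dates in $I_i$ is at most
$$\frac1{k(i)}\sum_{t\in I_i}\big(1+\log(1+a_t)\big).$$
Since the path is moderate and $k(i)\to\infty$, the proportion of bad dates in $I_1\cup\dots\cup I_i$ tends to zero. Since $|I_i|=o(\min I_i)$, the bad dates have density zero. $\square$

**Proof of Theorem 2(a).** Take $k\ge\max_{a\in A}\log(1+a)$ with $1/k<d^*(S)$. Some interval $I\subseteq\mathbb N$ has $|I|\ge N_k$ and $|S\cap I|\ge|I|/k$. The expert enters at a uniformly drawn date in $B=S\cap I$ and uses $\varphi_k$. $\square$

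For the positive results, say that a theory $Q$ is a *benchmark for $\mathcal P'$ on $S$* if, for every $\mu\in\mathcal P'$ and $\eta>0$, there is a simple event $U$ such that $\mu(U)>1-\eta$ and
$$Q(\sigma^sh\in U\mid h^s)\le\eta\quad\text{for all }s\in S\text{ and all }h^s\text{ with }Q(h^s)>0.\tag{2}$$
The second proposition is proved in Appendix B.

**Proposition 4.3.** *(a) If $d^*(S)=0$, then $\mathcal P^\star$ has a benchmark on $S$.*

*(b) For every rate $g$, the class $\mathcal P_g^\star$ has a benchmark on $\mathbb N_0$.*

*(c) If $A$ and $\psi$ are as in Theorem 3(b), then $\mathcal P^\star$ has a benchmark on $\mathbb N_0$ under which $\sup_n\frac1n\sum_{t\le n}\psi(a_t)<\infty$ almost surely.*

**Proof of Theorems 2(b) and 3.** Take the relevant benchmark $Q$. Let the messages be the simple events $U$ that satisfy (2) with $\eta=\epsilon/2$. The expert passes if the event he names occurs. This test is finite and passes the class with probability $1-\epsilon$.

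Suppose the path is drawn from $Q$. Condition on the expert's randomization and on the history at which he enters. By (2), he passes with probability at most $\epsilon/2$. Each $S$-plan therefore passes with probability at most $\epsilon/2$ on some path. This proves Theorems 2(b) and 3(a).

For Theorem 3(b), we have $\int V_s(\varphi,h)\,dQ\le\epsilon/2$ for every $s$. By Fatou's lemma, the lower limit in the theorem has expectation at most $\epsilon/2$. It is thus below $\epsilon$ with positive $Q$-probability, while the averages of $\psi$ are bounded almost surely. $\square$

### 4.3. Discussion

The process that defeats the uninformed expert in [1] keeps drawing new parameters, and each has consequences forever. Whatever learning date he names, the relevant parameter has yet to show itself. To defeat him from most entry dates, Nature would have to reveal such permanent information at a positive rate. Lemma A.2 says that a stationary process with finite entropy cannot do so.

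Each benchmark in Proposition 4.3 avoids this obstacle in a different way. With sparse entry, few outcomes need a permanent record. With a prescribed rate, a record need only survive for a known time. With sufficiently large integer outcomes, there is room to record everything.

Theorem 2 also bears on the sets $\mathcal N_T$ in [1]. One might hope for a version of that test whose rules after the learning date depend on neither $T$ nor $h^T$, for instance one with $\mathcal N_T=T+D$ for a fixed set $D$. No such version works, whether or not it uses frequencies.

**Corollary 1.** *Let $A$ be finite and fix an acceptance test. Suppose that for each $\mu\in\mathcal P_{SP}$ there are a date $T$ and a map $f:A^T\to\mathcal M$ with $\mu\{h:\sigma^Th\in U_{f(h^T)}\}>1-\epsilon$. Then some $\mathbb N_0$-plan passes with probability greater than $1-\epsilon$ on every path.*

**Proof.** The pairs $(T,f)$ are the messages of an acceptance test that passes $\mathcal P_{SP}$ with probability $1-\epsilon$. Apply Theorem 2(a) to it. Entering that test at $s$ with message $(T,f)$ amounts to entering the original test at $s+T$. $\square$

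## 5. Concluding remarks

A learning date is a commitment only if the tester knows something about when the learning began. With finitely many outcomes she needs to know remarkably little: any set of possible head starts with upper Banach density zero will do. If she knows less, every acceptance test that passes all learnable and predictive theories can be passed on experience alone. She can regain the ability to screen by prescribing a rate of predictiveness, at the cost of giving up the guarantee for correct theories that forget more slowly.

Proposition 4.2 gives no bound on the experience required. Against the frequency test, Proposition 4.1 shows that it need not exceed the duration of the test itself. We do not know for which other tests so short a wait suffices.

## Appendix A. Proof of Proposition 4.2

The first two lemmas are known; see [9] for the tail decomposition and [14,17] for the second lemma. We include short proofs.

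**Lemma A.1.** *Let $\nu$ be a theory and $(\nu_h)$ a regular conditional distribution of $\nu$ given $\mathcal T$. Then $\nu_h\in\mathcal P_{SP}$ for $\nu$-a.e. $h$.*

**Proof.** For a cylinder $C$ and $E\in\mathcal F_n^\infty$,
$$\nu(C\cap E\mid\mathcal T)-\nu(C\mid\mathcal T)\nu(E\mid\mathcal T)=\mathbb E\Big[1_E\big(\nu(C\mid\mathcal F_n^\infty)-\nu(C\mid\mathcal T)\big)\Bigm|\mathcal T\Big].$$
Let $D_n(h)=\sup_{E\in\mathcal F_n^\infty}|\nu_h(C\cap E)-\nu_h(C)\nu_h(E)|$. The supremum can be taken over a countable generating algebra, so
$$\mathbb ED_n\le\mathbb E\big|\nu(C\mid\mathcal F_n^\infty)-\nu(C\mid\mathcal T)\big|.$$
The right side tends to zero by the reverse martingale theorem. As $D_n$ is nonincreasing, $D_n\to0$ almost surely, simultaneously for all cylinders $C$. Divide by $\nu_h(C)$ when it is positive, and apply dominated convergence over the cylinders of length $t$. This gives $\beta_{\nu_h}(t,n)\to0$. $\square$

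Let $\Omega=A^{\mathbb Z}$, with shift $(\sigma\omega)_t=\omega_{t+1}$. Write $\omega^+=(\omega_1,\omega_2,\dots)$ and $\omega_1^n=(\omega_1,\dots,\omega_n)$. Let $\mathcal F^-$ be generated by the coordinates $t\le0$, and regard $\mathcal T$ as the tail of $\omega^+$. We write $\operatorname{Ent}$ for Shannon entropy.

**Lemma A.2.** *Let $R$ be a stationary law on $\Omega$ with $\int\log(1+\omega_0)\,dR<\infty$. Every event in $\mathcal T$ agrees $R$-a.s. with an event in $\mathcal F^-$.*

**Proof.** Gibbs' inequality against the weights $(1+a)^{-2}$ shows that $\operatorname{Ent}(\omega_0)<\infty$. Let $c=\lim_n\operatorname{Ent}(\omega_1^n)/n$. Applying the chain rule in both directions gives
$$c=\operatorname{Ent}(\omega_1\mid\mathcal F^-)=\operatorname{Ent}(\omega_1\mid\omega_2,\omega_3,\dots).$$
Therefore
$$\operatorname{Ent}(\omega_1^n\mid\mathcal T)\ge\operatorname{Ent}(\omega_1^n\mid\omega_{n+1},\omega_{n+2},\dots)=nc.$$
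The $\sigma$-algebra $\mathcal T$ is shift invariant, so the chain rule also gives $\operatorname{Ent}(\omega_1^n\mid\mathcal T)/n\to\operatorname{Ent}(\omega_1\mid\mathcal F^-\vee\mathcal T)$. This limit is at most $c$, and hence equals $c$. Consequently, for all $n$,
$$\operatorname{Ent}(\omega_1^n\mid\mathcal F^-\vee\mathcal T)=nc=\operatorname{Ent}(\omega_1^n\mid\mathcal F^-).$$
Given $\mathcal F^-$, the tail is thus independent of every $\omega_1^n$, hence of $\omega^+$, hence of itself. So $R(E\mid\mathcal F^-)\in\{0,1\}$ almost surely for $E\in\mathcal T$, which proves the claim. $\square$

Fix a test as in Proposition 4.2. A *window rule* is a map $f:A^w\to\mathcal M$, for some $w\ge1$. It passes on the open set
$$O_f=\{\omega:\omega^+\in U_{f(\omega_{1-w},\dots,\omega_0)}\}.$$

**Lemma A.3.** *Let $R$ be as in Lemma A.2, and let $R'$ be a probability measure absolutely continuous with respect to $R$. Some window rule satisfies $R'(O_f)>1-\epsilon$.*

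**Proof.** Let $\nu$ be the law of $\omega^+$ under $R'$. List as $C_1,C_2,\dots$ the simple events contained in some $U_{\mathbf m}$, and choose $\mathbf m_j$ with $C_j\subseteq U_{\mathbf m_j}$. By Lemma A.1, the test passes $\nu_h$ for almost every $h$. Since the sets $U_{\mathbf m}$ are open, there is then a least index $J(h)$ with $\nu_h(C_{J(h)})>1-\epsilon$. Put $J=1$ where no such index exists. The function $J$ is $\mathcal T$-measurable, so
$$\nu\{h:h\in C_{J(h)}\}=\sum_j\int_{\{J=j\}}\nu_h(C_j)\,d\nu>1-\epsilon.$$

By Lemma A.2, $J(\omega^+)$ agrees with an $\mathcal F^-$-measurable function $R$-a.s., and hence $R'$-a.s. For large $w$ there is therefore a function $J'$ of $(\omega_{1-w},\dots,\omega_0)$ with $R'(J'\ne J)$ as small as we wish. Take $f=\mathbf m_{J'}$. $\square$

We use the following case of Fan's minimax theorem [6]. Let $X$ be compact and convex and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each variable and lower semicontinuous in the first, then $\min_x\sup_yF=\sup_y\min_xF$. For the facts about weak convergence used below, see [3].

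**Proof of Proposition 4.2.** Let $\mathcal R$ be the set of stationary laws with $\int\log(1+\omega_0)\,dR\le k$. It is convex and weakly closed. The moment bound makes the marginals of each coordinate tight, so $\mathcal R$ is compact. Let $\mathcal D$ be the set of probability measures $R'$ such that $R'\le kR$ for some $R\in\mathcal R$. This set is convex and tight. It is closed because inequalities between measures survive weak limits. Hence it is compact.

For a finitely supported lottery $\pi$ over window rules, put $v_\pi=\sum_f\pi(f)1_{O_f}$. This function is bounded and lower semicontinuous, so $R'\mapsto\int v_\pi\,dR'$ is lower semicontinuous. By Lemma A.3,
$$\min_{R'\in\mathcal D}\sup_\pi\int v_\pi\,dR'>1-\epsilon.$$
The inequality is strict because the minimum is attained. Fan's theorem gives a single $\pi$ with
$$\int v_\pi\,dR'>1-\epsilon\quad\text{for all }R'\in\mathcal D.\tag{3}$$

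Let $\varphi_k$ draw a window rule from $\pi$ and apply it to the most recent outcomes, with $0$ in place of outcomes before date $1$. If $\omega$ is the path $h$ padded in this way, then $V_s(\varphi_k,h)=v_\pi(\sigma^s\omega)$.

Suppose no $N_k$ works. Then there are padded paths $\omega^{(i)}$, intervals $I_i$ with $|I_i|\to\infty$, and sets $B_i\subseteq I_i$ that satisfy the last two conditions in (1) but violate the conclusion. Define
$$R_i=\frac1{|I_i|}\sum_{s\in I_i}\delta_{\sigma^s\omega^{(i)}},\qquad R_i'=\frac1{|B_i|}\sum_{s\in B_i}\delta_{\sigma^s\omega^{(i)}}.$$
Then $R'_i\le kR_i$ and $\int v_\pi\,dR_i'\le1-\epsilon$. For every coordinate $t$ and every $M\ge1$,
$$R_i(\omega_t>M)\le\frac k{\log(1+M)}+\frac{|t|}{|I_i|}.$$
Since $|I_i|\to\infty$ and each $R_i$ has finite support, both sequences of measures are tight. Pass to a subsequence along which $R_i\to R$ and $R_i'\to R'$.

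The measure $R$ is stationary, since shifting $R_i$ changes the probability of any event by at most $1/|I_i|$. It satisfies the moment bound by lower semicontinuity, and $R'\le kR$. So $R'\in\mathcal D$. But lower semicontinuity also gives $\int v_\pi\,dR'\le1-\epsilon$, contradicting (3). $\square$

## Appendix B. Proof of Proposition 4.3

All three benchmarks toss fair coins and record the results much later. This develops the idea behind the examples of theories outside $\mathcal P^\star$ in [1,9]. The new requirement is that the records can be read without knowing the entry date.

Write $x_t\in\{0,1\}$ for the parity of $a_t$, and let $K$ be a set of theories. An *echo* for $K$ consists of integers $t<n$, a random date $\rho\in\{1,\dots,t\}$ and a $\{0,1\}$-valued function $Y$ on $H^\infty$ such that:

- for each $u$, whether $\rho=u$ is determined by $h^{u-1}$;
- $Y$ is a function of $h^{\rho-1}$ and of finitely many outcomes dated $n$ or later;
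- for every $\kappa\in K$, almost surely $\kappa(x_\rho=1\mid h^{\rho-1})=\frac12$ and $x_\rho=Y$.

An expert with a learnable and predictive theory can bet that either an echo will fail or he will guess the coins.

**Lemma B.1.** *Let $\mu$ have a learnable representation. Suppose $K$ has echoes $(t_j,n_j,\rho_j,Y_j)$, $j\ge1$, such that $\rho_{j+1}>t_j$ and*
$$\int\beta_{\mu_\theta}(t_j,n_j)\,d\lambda\longrightarrow0.\tag{4}$$
*Then for every $\eta>0$ there is a simple event $U$ with $\mu(U)>1-\eta$ and $\kappa(U)\le\eta$ for all $\kappa\in K$.*

**Proof.** Work under the joint law $\mathbb P$ of $(\theta,h)$. Put $X_j=x_{\rho_j}$ and $Z=\bigcap_j\{X_j=Y_j\}$. Let $\mathcal G_j$ be generated by $\theta$ and $h^{\rho_j-1}$. These $\sigma$-algebras increase and together generate the whole $\sigma$-algebra. Hence $W_j=\mathbb P(Z\mid\mathcal G_j)\to1_Z$ in $L^1$.

Let $p_j(x)=\mathbb P(X_j=x\mid\mathcal G_j)$. Write $Y_j=y_j(h^{\rho_j-1},h)$, where each $y_j(u,\cdot)$ is $\mathcal F_{n_j}^\infty$-measurable. Let $q_j(x)$ be $\mu_\theta\{y_j(u,\cdot)=x\}$ evaluated at $u=h^{\rho_j-1}$. Then $q_j$ is a $\mathcal G_j$-measurable probability vector. The history $h^{t_j}$ determines both $h^{\rho_j-1}$ and $X_j$, so
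$$\mathbb P(X_j=Y_j\mid\theta,h^{t_j})\le q_j(X_j)+\Delta_j,\qquad\Delta_j=\sup_{E\in\mathcal F_{n_j}^\infty}\big|\mu_\theta(E\mid h^{t_j})-\mu_\theta(E)\big|.$$
By (4), $\mathbb E\Delta_j\to0$. Conditioning on $\mathcal G_j$ and using $\sum_xp_j(x)q_j(x)\le\max_xp_j(x)$, we obtain
$$W_j\le\max_xp_j(x)+\mathbb E[\Delta_j\mid\mathcal G_j].\tag{5}$$

Let $\hat X_j$ be a most likely value of $X_j$ under $\mu(\cdot\mid h^{\rho_j-1})$, chosen arbitrarily at null histories. It does not depend on $\theta$. Learnability implies $\max_xp_j(x)-p_j(\hat X_j)\to0$ almost surely. Together with (5), this yields
$$\mathbb P(X_j\ne\hat X_j\mid\mathcal G_j)\le1-W_j+r_j,$$
where $r_j\ge0$ and $\mathbb Er_j\to0$. Therefore
$$\mu\big(Z\cap\{X_j\ne\hat X_j\}\big)\le\mathbb E|1_Z-W_j|+\mathbb E[W_j(1-W_j)]+\mathbb Er_j\longrightarrow0.$$

Choose $l$ with $2^{-l}\le\eta$. Let $G$ be the event that $X_j=\hat X_j$ at $l$ consecutive indices, taken so late that $\mu(Z\setminus G)<\eta$. The set $G\cup Z^c$ is open and has $\mu$-probability greater than $1-\eta$. Under any $\kappa\in K$, the set $Z^c$ is null and each guess is right with conditional probability $1/2$. So $\kappa(G\cup Z^c)=2^{-l}$. Take for $U$ a simple subset of $G\cup Z^c$ with $\mu(U)>1-\eta$. $\square$

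The first two constructions need a clock, for which we use the standard period-doubling sequence. Let $v(i)$ be the exponent of $2$ in $i\ge1$, and let $c_i$ be the parity of $v(i)$.

**Lemma B.2.** *The values $c_{i+u}$, $0\le u<2^{r+1}$, determine $i$ modulo $2^r$.*

**Proof.** Suppose $i\not\equiv i'\pmod{2^r}$, and put $b=v(|i-i'|)<r$. Some $0\le u<2^{b+2}\le 2^{r+1}$ has $v(i+u)=b+1$. Then $v(i'+u)=b$, so $c_{i+u}\ne c_{i'+u}$. $\square$

In parts (a) and (b), $Q$ uses only the outcomes $0$ and $1$. For each $i\ge1$:

- date $3i-2$ shows *coin* $i$, and the coins are independent and fair;
- date $3i-1$ shows the clock value $c_i$;
- date $3i$ shows *record* $i$, a function of earlier coins. Its *level* is $v(i)+1$.

In particular, each coin is fair given all earlier outcomes.

For $e\in\{0,1,2\}$, let $K_e$ be the set of conditional laws of $\sigma^sh$ given $h^s$, over all allowed entry dates $s=3q+e$ and all histories with $Q(h^s)>0$. We call $t-s$ the *relative date* of $t$. Under any member of $K_e$, coin $q+u$ appears at relative date $3u-2-e$, followed by $c_{q+u}$ and record $q+u$.

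It suffices to verify the hypotheses of Lemma B.1 for each $K_e$ separately. We can then apply the lemma with $\eta/3$ and intersect the three events.

**Proof of part (a).** Fix a level $k$. For $r\ge k$ put $P=3\cdot2^r$, and call $(bP,(b+1)P]$ block $b$, for $b\ge0$. Each block contains exactly $2^{r-k}$ records of level $k$. Define *excerpt* $b$ to be the set of pairs
$$\big(s-bP,\ \text{the first }k\text{ coins after date }s\big),\qquad s\in S\cap[bP,(b+1)P).$$
As $3k\le P$, these coins are all tossed before block $b+2$.

Since $d^*(S)=0$, an excerpt has at most $m(P)=o(P)$ pairs, uniformly in $b$. The number of possible excerpts is thus at most
$$\sum_{i\le m(P)}\binom Pi2^{ki}=2^{o(P)}.$$
The level-$k$ records of one block can hold $2^{P/(3\cdot2^k)}$ different strings. So we can fix $r$, and with it $P=P_k$, large enough that there is an injective encoding of excerpts by such strings, the same for all $b$. Let the level-$k$ records in block $b+2$ encode excerpt $b$. Those in blocks $0$ and $1$ are zero. Doing this for every $k$ defines $Q$.

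Fix $e$. For $s\in S\cap[bP_k,(b+1)P_k)$, block $b+2$ lies after relative date $P_k$. By Lemma B.2, a fixed finite set of clock readings after relative date $P_k$ determines $q$ modulo $2^r$, and hence $s-bP_k$. This number locates block $b+2$ in relative time and identifies the pair in the excerpt that belongs to $s$. Thus a single function of finitely many outcomes after relative date $P_k$ returns the first $k$ coins after entry, under every member of $K_e$. Extend it arbitrarily to inputs that do not occur.

Given $\mu\in\mathcal P^\star$, let $\rho_j=t_j$ be the relative date of the $j$th coin after entry. By predictiveness and dominated convergence, choose $n_j>t_j$ so that (4) holds. Take $k\ge j$ with $P_k\ge n_j$, and let $Y_j$ be the $j$th coin as decoded from level $k$. These are the required echoes. $\square$

**Proof of part (b).** Put $t_k=15\cdot2^k$ and $n_k=g(t_k)$. A record $i$ of level $k$ copies coin $i-n_k$, and is zero if $i\le n_k$.

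Fix $e$. The readings $c_{q+u}$ for $2\le u\le2^{k+1}+1$ appear by relative date $6\cdot2^k+2$ and determine $q$ modulo $2^k$. They therefore determine the unique integer $u_k\in(4\cdot2^k,5\cdot2^k]$ with
$$q+u_k+n_k\equiv2^{k-1}\pmod{2^k}.$$
If the readings match no $q$, put $u_k=5\cdot2^k$. Let $\rho_k=3u_k-2-e$. Then $12\cdot2^k-1\le\rho_k\le t_k$. Hence $\rho_k$ is determined before it arrives, and $\rho_{k+1}>t_k$.

Relative date $\rho_k$ shows coin $q+u_k$. Record $q+u_k+n_k$ has level $k$, so it copies this coin. It appears at relative date $\rho_k+2+3n_k$. Let $Y_k$ be the parity of the outcome at that date. These are echoes for $K_e$, and (4) holds for every $\mu\in\mathcal P_g^\star$ by Definition 5. $\square$

**Proof of part (c).** Let $\bar\psi(a)=\max_{b\le a}\psi(b)$, which is also $o(\log a)$. Choose positive integers $P_1<P_2<\cdots$ with $\bar\psi(2^{2P_k+1})\le2^{-k}P_k$. Let $\ell_t$ be the largest $2P_k$ for which $P_k$ divides $t$, or $1$ if there is none. Take independent fair coins $\xi_1,\xi_2,\dots$, and put $\xi_t=0$ for $t\le0$. Let $Q$ be the law of
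$$a_t=2^{\ell_t}+\sum_{0\le i<\ell_t}2^i\xi_{t-i}.$$
Then $x_t=\xi_t$ and $a_t<2^{\ell_t+1}$. At most $n/P_k$ dates up to $n$ are multiples of $P_k$, so
$$\frac1n\sum_{t\le n}\psi(a_t)\le\bar\psi(3)+\sum_k\frac{\bar\psi(2^{2P_k+1})}{P_k}\le\bar\psi(3)+1.$$

Let $K$ consist of all conditional laws of $\sigma^sh$ given $h^s$, for $s\ge0$ and $Q(h^s)>0$. Given $\mu\in\mathcal P^\star$, put $\rho_j=t_j=j$, choose $n_j>j$ satisfying (4), and take $k$ with $P_k\ge n_j$. Whatever $s$ is, some relative date $u\in(P_k,2P_k]$ carries an outcome of at least $2^{2P_k}$. At any such date $\ell_{s+u}\ge2P_k>u-j$, so the coefficient of $2^{u-j}$ in the binary expansion of that outcome is $\xi_{s+j}$. Let $Y_j$ be this digit at the first such date, and $0$ if there is none. These are echoes for $K$, and Lemma B.1 applies. $\square$
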